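# SIGNS, NOT NORMS: THE EXACT RISK OF AGGREGATION UNDER CLIENT-LEVEL LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under client-level local differential privacy (LDP), averaging $m$ updates in $\mathbb R^d$ at clipping radius $C$ and noise multiplier $\kappa$ adds squared error $\lambda C^2$, where $\lambda=d\kappa^2/m$. Adaptive clipping chooses $C$ from the update norms. We ask what the best protocol of any kind achieves on a given population of clients. The answer is the risk of a *weight oracle*, which sees all the updates and gives each normalized update its own signed weight. First, one protocol matches this oracle on every dataset of updates of norm at most $B$, up to a factor $1+8\gamma$ and an additive $33B^2/(\gamma^2d)$, for any $\gamma\le1/8$. The order $B^2/d$ cannot be improved. Second, in a Gaussian factor model with arbitrary laws of norms and loadings, no protocol of the same Rényi-DP cost, even a fully interactive one, beats the oracle's population risk by more than a factor $(1+O(1/\kappa))/(1-\beta)$. Here $\beta$ bounds the fraction of an update's energy that is shared across clients. This determines the optimal risk population by population, with the exact constant at high privacy and weak correlation. The optimal message is the normalized update with an adaptively chosen sign. Every norm-based rule and every one-round mechanism can be worse by a factor of order $d^{1/3}$. The same protocol matches the best of $K$ arbitrary candidate clipping rules with a remainder logarithmic in $K$.

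## 1 INTRODUCTION

In federated learning under client-level LDP, every client bounds its update and adds noise proportional to the bound. A large literature adapts this bound, the clipping radius, to the norms of the updates (Andrew et al., 2021; Huang et al., 2021). Anonymous (2027) showed that natural rules reading noised norms fail in the local model, and built a stable tracker that pays for a private norm statistic. Their experiments leave three problems that a more accurate norm estimate would not solve.

**Problem 1: the right target is unknown.** The tracker minimizes an upper bound on the error, and the resulting radius is 13–20 times below the most accurate one. Nearly all good runs clip every update. It is not known what an optimal protocol would do on a given population, or whether it would clip at all.

**Problem 2: tuning competes with estimation for the budget.** A private sweep over radii loses to composition, and the tracker trails an offline oracle. Private selection (Liu & Talwar, 2019; Papernot & Steinke, 2022) relies on hiding the discarded runs, which the local model cannot do. Locally, the cost of selecting among $K$ candidates is at least linear in $K$ (Ullman, 2018; Duchi & Rogers, 2019).

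**Problem 3: norms may be the wrong statistic.** Clipping bias is a sum of vectors, and norms do not show whether its terms cancel.

We solve these problems for the basic step of training, the estimation of the mean update in squared error. Our contributions:

1. **A converse for all protocols** (Theorem 1). For each population in a general factor model, an information bound over all fully interactive protocols turns out to be the convex dual of the weight oracle's risk.
2. **A protocol that matches the oracle on every dataset** (Theorem 2). Its remainder $O(B^2/d)$ is optimal (Proposition 1). It also matches the best of $K$ candidate rules without selecting one (Corollary 1).
3. **The exact risk** (Theorem 3), and a criterion for when plain normalization attains it (Corollary 2).
4. **A polynomial gap** for all norm-based rules and all one-round mechanisms (Theorem 4).

Earlier sharp results concern the worst case over a ball for one-round unbiased mechanisms (Asi et al., 2022), or parametric models of fixed dimension (Steinberger, 2024). Earlier instance-dependent guarantees for clipping bound the bias through norms (Huang et al., 2021). Appendix B gives the comparison and credits the techniques we borrow.

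## 2 Setting: One Aggregation under Client-Level LDP

**Protocols and privacy.** Client $k\le m$ computes an update $\Delta_k\in\mathbb R^d$, $d\ge2$, from its data. Write $u_k=\Delta_k/\|\Delta_k\|$, with $u_k=0$ if $\Delta_k=0$, and $\mu=\frac1m\sum_k\Delta_k$. A *protocol* exchanges finitely many messages. Each is a measurable function of the sender's data, its private coins and the transcript so far. The transcript $Z$ includes the public coins and determines the next speaker and the output $\hat\mu$. Clients may speak repeatedly, and all spaces are standard Borel.

A protocol is *$\kappa$-private* if replacing one client's entire dataset, with the others fixed, changes the law of $Z$ by Rényi divergence
$$D_\alpha\le2\alpha/\kappa^2\qquad\text{for all }\alpha>1.$$
This is $2/\kappa^2$-zCDP (Bun & Steinke, 2016), the cost of one clipped Gaussian release with multiplier $\kappa$. Throughout,
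$$\kappa\ge1,\qquad\lambda:=d\kappa^2/m,$$
and $c,c_0,c_1,\dots$ are positive absolute constants. The value of $c$ may change between uses.

**Releases.** For vectors or scalars with $\|x_k\|\le\varrho$, the operation $\mathrm{Release}(x_k;\varrho,p)$ has each client send $x_k+\mathcal N(0,\kappa^2\varrho^2I/p)$ and returns the average. Its noise has variance $\lambda\varrho^2/(dp)$ per coordinate, and it costs $2\alpha p/\kappa^2$. By adaptive composition (Mironov, 2017), releases with public radii are $\kappa$-private if their *shares* $p$ sum to at most one.

**Definition 1 (Menus and the oracle).** *Let $\|\Delta_k\|\le B$. A* menu *is a nonempty compact subset $\mathcal K_k$ of the unit ball, computed by client $k$ from its own data. The menus have* width *$w\ge1$ if $\mathbb E\max_{v\in\mathcal K_k}\langle g,v\rangle^2\le w^2$ for all $k$, where $g\sim\mathcal N(0,I_d)$. The oracle risk is*
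$$\mathrm{OPT}(\lambda)=\min_{0\le C\le B,\ v_k\in\mathcal K_k}\Big\|\frac Cm\sum_kv_k-\mu\Big\|^2+\lambda C^2 .$$

The oracle chooses its messages for free and spends the whole budget on releasing them. Unless stated otherwise we use the *weight menu* $\mathcal K_k=\{tu_k:|t|\le1\}$. It has $w=1$ and
$$\mathrm{OPT}(\lambda)=\min_{h\in\mathbb R^m}\Big\|\frac1m\sum_kh_ku_k-\mu\Big\|^2+\lambda\|h\|_\infty^2. \tag{1}$$
The constraint $C\le B$ is inactive here, because $h_k=\|\Delta_k\|$ has no bias. This *weight oracle* is at least as good as hard clipping at any radius, normalization (Bu et al., 2023), and any other clipping function of the norm, each with its best server-side rescaling.

**Definition 2 (Population).** *A population is a law $\pi$ of* types *$(R,s)\in[0,\infty)\times\mathbb R^\ell$, for any $\ell$, with $\mathbb ER<\infty$ and $\|s\|^2\le\beta<1$. Draw i.i.d. types, a matrix $G\in\mathbb R^{d\times\ell}$ and vectors $g_k\in\mathbb R^d$, all independent, where $G$ and $g_k$ have standard Gaussian entries. Set*
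$$\Delta_k=R_kY_k/\sqrt d,\qquad Y_k=Gs_k+\sqrt{1-\|s_k\|^2}\,g_k .$$
*The target is $\mu_G=\mathbb E[\Delta_k\mid G]=G\bar s/\sqrt d$, where $\bar s=\mathbb E[Rs]$. The optimal risk $\mathcal R^\star(\pi)$ is the infimum of $\mathbb E\|\hat\mu-\mu_G\|^2$ over all $\kappa$-private protocols, which may depend on $\pi$.*

Up to fluctuations of order $d^{-1/2}$, update $k$ has norm $R_k$, and distinct updates have cosine $\langle s_k,s_l\rangle$. So $\pi$ fixes the geometry of the cohort, while its orientation in $\mathbb R^d$ is unknown. Clusters, opposed groups, any rank and any dependence between norm and direction are allowed. A shared part plus mutually orthogonal individual parts is the general form of an infinite exchangeable Gram matrix (Dovbysh & Sudakov, 1982). The substantive assumptions are the Gaussian embedding and $\beta<1$.

## 3 What No Protocol Can Beat

The population version of (1) is
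$$V_\pi(\lambda)=\min_{h}\ \big\|\mathbb E[h(R,s)\,s]-\bar s\big\|^2+\lambda\|h\|_\infty^2, \tag{2}$$
over bounded measurable $h$. It is non-decreasing, and $V_\pi(t\lambda)\le tV_\pi(\lambda)$ for $t\ge1$. Put $H(a)=\mathbb E|\langle a,s\rangle|$.

**Lemma 1 (The oracle uses signs).** *The minimum in (2) is attained, and*
$$V_\pi(\lambda)=\max_{\|a\|=1}\frac{\langle a,\bar s\rangle^2}{1+H(a)^2/\lambda}. \tag{3}$$
*If $h$ is optimal and $a^\star=\bar s-\mathbb E[hs]$ is its residual, then $C^\star:=\|h\|_\infty=H(a^\star)/\lambda$, and $h=C^\star\operatorname{sign}\langle a^\star,s\rangle$ almost everywhere on $\{\langle a^\star,s\rangle\ne0\}$.*

The norms enter only through $\bar s$. The optimal radius is determined by the mean absolute projection of the directions on the residual.

**Theorem 1 (Converse).** *For every population and all $m,d,\kappa$,*
$$\mathcal R^\star(\pi)\ \ge\ V_\pi\Big(\frac{1-\beta}{1+c_0/\kappa}\,\lambda\Big).$$
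*This holds even if each client's protected data include its own type.*

The protocol need not clip, add Gaussian noise, average or be unbiased. The proof applies a van Trees argument to the vector $Ga$. Without privacy, a client's information about $Ga$ scales with $\mathbb E\langle a,s\rangle^2$. Privacy also hides which clients are the informative ones, and this replaces the second moment by $(\mathbb E|\langle a,s\rangle|)^2$. The bound then has exactly the form (3).

## 4 The Algorithm and Its Privacy Accounting

Lemma 1 asks each client for the sign of its inner product with a residual. An accurate estimate of the residual would use up the budget, but it is not needed. The noise in an inner product with $u_k$ is smaller than the norm of the noise by a factor $\sqrt d$.

Algorithm 1 therefore keeps a cheap, very noisy residual $a_t$, and lets clients respond to it. Below, $\Pi$ is projection onto an interval, and
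$$\theta=\tfrac12\min\{1,\gamma\lambda\},\quad J=\lceil\theta^{-1}\log d\rceil,\quad\Lambda=(1+7\gamma)\lambda,$$
$$\omega_t=\theta(1-\theta)^{J-t},\qquad p_t=\tfrac\theta2(1-\theta)^{(J-t)/2}.$$

**Algorithm 1** Sign steering

**Require:** a bound $B$ and $\gamma\in(0,1/8]$. Updates longer than $B$ are first clipped to $B$.

1. $\tilde\mu\leftarrow\mathrm{Release}(\Delta_k;B,\gamma)$; $\ a_0\leftarrow\tilde\mu$; $\ A_0\leftarrow0$.
2. **For** $t=1,\dots,J$:
   - Broadcast $a_{t-1}$. Client $k$ picks $v_{k,t}\in\arg\max_{v\in\mathcal K_k}\langle a_{t-1},v\rangle$ by a fixed measurable rule. For the weight menu, $v_{k,t}=\operatorname{sign}\langle a_{t-1},u_k\rangle\,u_k$.
   - $\tilde v_t\leftarrow\mathrm{Release}(v_{k,t};1,\gamma p_t)$.
   - $\tilde q_t\leftarrow\mathrm{Release}(\Pi_{[-2B,2B]}\langle a_{t-1},v_{k,t}\rangle;2B,\gamma p_t)$.
   - $A_t\leftarrow(1-\theta)A_{t-1}+\theta\tilde q_t$; $\ C_t\leftarrow\Pi_{[0,B]}(A_t/\Lambda)$.
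   - $a_t\leftarrow(1-\theta)a_{t-1}+\theta(\tilde\mu-C_t\tilde v_t)$.
3. **Return** $\hat\mu\leftarrow\mathrm{Release}\big(\sum_t\omega_tC_tv_{k,t};\ \sum_t\omega_tC_t,\ 1-3\gamma\big)$.

Since $1-\sqrt{1-\theta}\ge\theta/2$, we have $\sum_tp_t\le1$. The shares thus sum to at most one, and the algorithm is $\kappa$-private for any menus. With the weight menu, an exchange takes $O(d)$ time per client.

**Theorem 2 (Oracle inequality).** *For all updates of norm at most $B$ and all menus of width $w$, Algorithm 1 satisfies*
$$\mathbb E\|\hat\mu-\mu\|^2\ \le\ \mathrm{OPT}\big((1+8\gamma)\lambda\big)+\frac{33\,w^2B^2}{\gamma^2d}.$$

There is no assumption on the distribution of the updates or on the cohort size. If the oracle uses radius $C$, then $\mathrm{OPT}(\lambda)\ge\lambda C^2$. So whenever $wB/C=o(d\kappa/\sqrt m)$, letting $\gamma\to0$ slowly gives risk at most $(1+o(1))\,\mathrm{OPT}(\lambda)$. The bound $B$ may therefore be very loose.

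**Proposition 1 (The remainder is necessary).** *Let $1/d\le\lambda\le c_1$. For every $\kappa$-private protocol there are updates of norm at most $B$ on which, for the weight menu,*
$$\mathbb E\|\hat\mu-\mu\|^2\ge2\,\mathrm{OPT}(\lambda)+c_2B^2/d .$$

**Corollary 1 (A sweep without selection).** *Suppose candidate $j\le K$ has a public radius $C^{(j)}\in(0,B]$ and maps each client's data to a vector $x_k^{(j)}$ of norm at most $C^{(j)}$. Let $\mathrm{MSE}_j$ be its risk for $\mu$ when it is released alone with the whole budget. With the menus $\{x_k^{(j)}/C^{(j)}:j\le K\}$,*
$$\mathbb E\|\hat\mu-\mu\|^2\le(1+8\gamma)\min_j\mathrm{MSE}_j+\frac{132\,B^2\log(2K)}{\gamma^2d}.$$

*Proof.* For $\|v\|\le1$ we have $\mathbb Ee^{\langle g,v\rangle^2/4}\le\sqrt2$. By Jensen's inequality we may take $w^2=4\log(2K)$. □

The candidates can differ in their per-layer radii, sparsification or any other client-side choice. The lower bounds for selection do not apply, because no winner is announced. Each client forms its own mixture of candidates.

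## 5 The Exact Risk, and What Norm Rules Lose

### 5.1 The two bounds meet

**Theorem 3 (Optimal risk of a population).** *For every population with $R\le B/2$, the risk $\mathcal R_{\rm alg}(\pi)$ of Algorithm 1 satisfies*
$$V_\pi\Big(\frac{1-\beta}{1+c_0/\kappa}\lambda\Big)\le\mathcal R^\star(\pi)\le\mathcal R_{\rm alg}(\pi)\le V_\pi\big((1+8\gamma)\lambda\big)+\frac{cB^2}{\gamma^2d}.$$
*Consequently*
$$\mathcal R_{\rm alg}(\pi)\le\frac{(1+8\gamma)(1+c_0/\kappa)}{1-\beta}\,\mathcal R^\star(\pi)+\frac{cB^2}{\gamma^2d}.$$
*Along any sequence with $\kappa\to\infty$, $\beta\to0$ and $dV_\pi(\lambda)/B^2\to\infty$,*
$$\mathcal R^\star(\pi)=(1+o(1))\,V_\pi(\lambda),$$
*and Algorithm 1 attains this value if $\gamma\to0$ slowly enough.*

The algorithm knows neither $\pi$ nor the types, and it never estimates the shared subspace. The constants do not depend on $\ell$. The limit $\beta\to0$ does not simplify the geometry. Multiplying every $s$ by $t$ and $\lambda$ by $t^2$ only multiplies $V_\pi$ by $t^2$, so every shape of population survives, at every signal-to-noise ratio.

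Call $\|\bar s\|^2-V_\pi(\lambda)$ the *gain* over returning zero. The bounds of Theorem 3 change only the argument of $V_\pi$, apart from the remainder. They therefore also control the gain when noise dominates.

**Corollary 2 (When normalization is optimal).** *The gain lies between $H(\bar s)^2/(\lambda+\beta)$ and $H(\bar s)^2/\lambda$. Restricting (2) to constant $h$, which is normalization with its best rescaling, gives the gain $(\mathbb E\langle s,\bar s\rangle)^2/(\lambda+\|\mathbb Es\|^2)$. So for $\bar s\ne0$ and $\lambda\to\infty$, normalization obtains the fraction*
$$\big(\mathbb E\langle s,\bar s\rangle\,/\,\mathbb E|\langle s,\bar s\rangle|\big)^2$$
*of the gain. This fraction is one if and only if $\langle s,\bar s\rangle\ge0$ almost surely.*

*Proof.* With $C=\|h\|_\infty$, the gain of $h$ is $2\mathbb E[h\langle s,\bar s\rangle]-\|\mathbb E[hs]\|^2-\lambda C^2$. This is at most $2CH(\bar s)-\lambda C^2$. For $h=C\operatorname{sign}\langle s,\bar s\rangle$ it is at least $2CH(\bar s)-(\lambda+\beta)C^2$. Optimize over $C$, and likewise over constant $h$. For the last claim, $\mathbb E[R\langle s,\bar s\rangle]=\|\bar s\|^2>0$ excludes $\langle s,\bar s\rangle\le0$ almost surely. □

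This offers an explanation for the success of fully clipped training. Under heavy noise, it is optimal exactly when no client opposes the mean.

### 5.2 Norms and single rounds are not enough

A *norm rule* is a protocol of the following form. Its vector messages are releases of $h_{k,t}u_k$, with shares summing to at most one, where $h_{k,t}$ depends on $\|\Delta_k\|$ and the transcript. Its other messages depend on the data only through the norms. The server may process the individual messages in any way. A *one-round* protocol has each client send one message depending on its update and on public and private coins.

**Theorem 4 (Polynomial gap).** *Let $\lambda\le1$. There is a prior over distributions of updates of norm $B$, with mean $\nu$, such that for i.i.d. clients:*

*(i) every norm rule and every one-round $\kappa$-private protocol has $\mathbb E\|\hat\mu-\nu\|^2\ge\lambda B^2/432$;*

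*(ii) Algorithm 1 with $\gamma=1/8$ has $\mathbb E\|\hat\mu-\nu\|^2\le(\lambda^{3/2}+c/d)B^2$.*

*For $\lambda\asymp d^{-2/3}$ the ratio is $\Omega(d^{1/3})$.*

**Which rules this covers.** Applied to a fixed set of updates, quantile tracking, released-norm rules and the tracker of Anonymous (2027) are norm rules. So are rules that set the radius from cross-client inner products of the releases, and rules that are told all the norms. One-round protocols include the worst-case optimal mechanisms of Asi et al. (2022).

## 6 Consequences for Training and Conclusion

Theorem 2 holds conditionally on any training history. Using Algorithm 1 in every round therefore matches that round's oracle, however earlier noise has changed the updates, provided their norms stay below $B$. Otherwise the guarantee concerns the updates clipped at $B$. If $F$ is $L$-smooth and $\mu=-\nabla F(x)/L$, then
$$F(x+\hat\mu)\le F(x)-\tfrac L2\big(\|\mu\|^2-\|\hat\mu-\mu\|^2\big).$$
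So the algorithm matches the guaranteed descent of the best radius, clipping function and step size together. For client losses $\frac12\|x-\Delta_k\|^2$, the excess population loss is $\frac12\|x-\mu_G\|^2$, and Theorem 1 bounds entire training runs at their total budget.

The design lesson is to spend the auxiliary budget on projections onto a noisy residual, and to let clients change sign.

**Limitations.** We do not claim that one run matches the final accuracy of a sweep over complete nonconvex runs. The converse concerns Definition 2 and Rényi accounting. At fixed $\beta$ and $\kappa$ it is tight only up to the stated factor. The algorithm uses $O((1+1/(\gamma\lambda))\log d)$ exchanges, and its constants are not optimized. The remainder is below the gain only when $m\gg\kappa^2$, so the bounds say nothing about the smallest cohorts of Anonymous (2027).

## REPRODUCIBILITY STATEMENT

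The results are theoretical, and no experiments were run. The remaining proofs are in Appendix A.

## A Proofs

### A.1 Proof of Lemma 1

The set $\mathcal Z=\{\mathbb E[fs]:\|f\|_\infty\le1\}$ is convex, and it is compact by weak-* compactness. Its support function is $H$. So $V_\pi(\lambda)=\min_{C\ge0,z\in\mathcal Z}\|\bar s-Cz\|^2+\lambda C^2$, and the minimum is attained. For all $a$, $C$ and $z$,
$$\|\bar s-Cz\|^2+\lambda C^2\ \ge\ 2\langle a,\bar s\rangle-\|a\|^2-2CH(a)+\lambda C^2\ \ge\ 2\langle a,\bar s\rangle-\|a\|^2-H(a)^2/\lambda .$$

Take a minimizer $(C,z)$ and put $a=\bar s-Cz$. If $C>0$, optimality in $z$ gives $\langle a,z\rangle=H(a)$, and optimality in $C$ gives $\lambda C=\langle a,z\rangle$. If $C=0$, optimality gives $H(a)=0$. In both cases the two inequalities are equalities. So $V_\pi(\lambda)$ is the maximum of the right side over $a$. Maximizing along each line through the origin gives (3). Finally, $\mathbb E[h\langle a,s\rangle]=CH(a)$ with $|h|\le C$ forces the stated form of $h$. □

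### A.2 Proof of Theorem 1

**Lemma 2 (Three close laws).** *Let $0<\rho\le2$. Suppose every ordered pair among $P,P',Q$ has $D_\alpha\le\alpha\rho$ for all $\alpha>1$. Then*
$$\int\Big(\frac{dP}{dQ}-\frac{dP'}{dQ}\Big)^2dQ\le2\rho(1+c\sqrt\rho).$$

*Proof.* Let $L=dP/dP'$ and $M=dP'/dQ$, and take expectations under $P'$. The integral equals
$$\mathbb E[(L-1)^2M]\le\mathbb E(L-1)^2+\big(\mathbb E(L-1)^4\ \mathbb E(M-1)^2\big)^{1/2}.$$
The first term is at most $e^{2\rho}-1\le2\rho+c\rho^2$. Since $\mathbb EM\ge1$ and $\mathbb EM^2\le e^{6\rho}$, we have $\mathbb E(M-1)^2\le e^{6\rho}-1\le c\rho$.

Put $x=\log L$ and $t=4+\rho^{-1/2}$. Using $y^4\le24e^y$ with $y=|x|/\sqrt\rho$,
$$(L-1)^4\le x^4e^{4|x|}\le24\rho^2e^{t|x|}.$$
The Rényi bounds give $\mathbb Ee^{tx}\le e^{t(t-1)\rho}$ and $\mathbb Ee^{-tx}\le e^{t(t+1)\rho}$. Both are bounded by an absolute constant, so $\mathbb E(L-1)^4\le c\rho^2$. □

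**Lemma 3 (Information bound with hidden types).** *Let $\vartheta,g_1,\dots,g_m\sim\mathcal N(0,I_n)$, types $\tau_1,\dots,\tau_m$ and a variable $\Omega$ be mutually independent. Let $b_k$ be a bounded real function of $\tau_k$. Suppose client $k$'s data are a measurable function of $(\tau_k,\ g_k+b_k\vartheta,\ \Omega)$. Then every $\kappa$-private protocol and every square-integrable $\psi=\psi(\vartheta,\Omega)\in\mathbb R^n$ satisfy*
$$\mathbb E\|\hat\mu-\psi\|^2\ge\frac{(\mathbb E\langle\psi,\vartheta\rangle)^2}{n+(1+c_0/\kappa)\,\kappa^{-2}\sum_k(\mathbb E|b_k|)^2}.$$

*Proof.* We may assume that $\hat\mu$ is square-integrable.

*Step 1: van Trees.* Let $W=\sum_kb_kg_k$. Given the types, $\vartheta-W$ is centered, jointly Gaussian with the vectors $g_k+b_k\vartheta$, and uncorrelated with each of them. It is therefore conditionally independent of the transcript, and $\mathbb E\langle\hat\mu,\vartheta-W\rangle=0$. Also $\mathbb E[W\mid\vartheta,\Omega]=0$. With $T=\mathbb E[W\mid Z,\vartheta,\Omega]$, these two facts give
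$$\mathbb E\langle\psi-\hat\mu,\vartheta-T\rangle=\mathbb E\langle\psi,\vartheta\rangle,\qquad\mathbb E\|\vartheta-T\|^2=n+\mathbb E\|T\|^2.$$
By Cauchy–Schwarz it remains to bound $\mathbb E\|T\|^2$. From now on, condition on $(\vartheta,\Omega)$.

*Step 2: additivity.* The triples $(\tau_k,g_k,\text{coins of }k)$ are independent across clients. They remain independent given $Z$, because each message conditions a product law on a function of one factor. Let $T_k=\mathbb E[b_kg_k\mid Z]$. For $k\ne l$ it follows that $\mathbb E\langle T_k,T_l\rangle=\mathbb E\langle b_kg_k,b_lg_l\rangle=0$. Hence $\mathbb E\|T\|^2=\sum_k\mathbb E\|T_k\|^2$.

*Step 3: one client.* Let $P_{\tau,g}$ be the law of $Z$ given $(\tau_k,g_k)=(\tau,g)$. Let $Q$ be the law of $Z$, and $f_{\tau,g}=dP_{\tau,g}/dQ$. The functional $e^{(\alpha-1)D_\alpha}$ is jointly convex. So privacy implies that all these laws pairwise satisfy the hypothesis of Lemma 2, with $\rho=2/\kappa^2$. By Bayes' rule and the symmetry of $g$,
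$$T_k(z)=\mathbb E_\tau\big[b_k(\tau)F_\tau(z)\big],\qquad F_\tau(z)=\tfrac12\,\mathbb E_g\big[g\,\big(f_{\tau,g}(z)-f_{\tau,-g}(z)\big)\big].$$
The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|F_\tau(z)\|^2\le\tfrac14\,\mathbb E_g\big(f_{\tau,g}(z)-f_{\tau,-g}(z)\big)^2.$$
By Lemma 2, $\int\|F_\tau\|^2dQ\le(1+c_0/\kappa)/\kappa^2$ for every $\tau$. Minkowski's inequality in $L^2(Q)$ now gives $\mathbb E\|T_k\|^2\le(\mathbb E|b_k|)^2(1+c_0/\kappa)/\kappa^2$. □

To prove Theorem 1, fix a unit vector $a\in\mathbb R^\ell$. Then $\vartheta=Ga$ is standard Gaussian and independent of $\Omega=G(I-aa^\top)$. Moreover
$$Y_k=\Omega s_k+\sqrt{1-\|s_k\|^2}\,(g_k+b_k\vartheta),\qquad b_k=\frac{\langle a,s_k\rangle}{\sqrt{1-\|s_k\|^2}}.$$
Apply Lemma 3 with $n=d$ and $\psi=\mu_G$. We have $\mathbb E\langle\psi,\vartheta\rangle=\sqrt d\,\langle a,\bar s\rangle$ and $\mathbb E|b_k|\le H(a)/\sqrt{1-\beta}$. Therefore
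$$\mathcal R^\star(\pi)\ge\frac{\langle a,\bar s\rangle^2}{1+\dfrac{1+c_0/\kappa}{(1-\beta)\lambda}H(a)^2}.$$
Maximize over $a$ and use (3). □

### A.3 Proof of Theorem 2

We prove a form that allows any target. Fix $\nu$ with $\|\nu\|\le B$, a radius $C\in[0,B]$, and $\bar v=\frac1m\sum_kv_k$ with $v_k\in\mathcal K_k$. We claim that
$$\mathbb E\|\hat\mu-\nu\|^2\le\|C\bar v-\nu\|^2+(1+8\gamma)\lambda C^2+\frac{33w^2B^2}{\gamma^2d}+\frac{4\|\mu-\nu\|^2}{\gamma\lambda}. \tag{4}$$
The theorem is the case $\nu=\mu$.

*Notation.* Let $\bar v_t$ and $q_t$ be the noiseless averages behind $\tilde v_t$ and $\tilde q_t$. Put $\sigma^2=\lambda B^2/(\gamma d)$. Then $\tilde\mu=\mu+\zeta$, $\tilde v_t=\bar v_t+z_t$ and $\tilde q_t=q_t+\xi_t$, with independent noises
$$\zeta\sim\mathcal N(0,\sigma^2I),\qquad Bz_t\sim\mathcal N(0,\sigma^2I/p_t),\qquad\xi_t\sim\mathcal N(0,4\sigma^2/p_t).$$
Set $y_0=0$, $y_t=(1-\theta)y_{t-1}+\theta C_t\bar v_t$ and $r_t=\nu-y_t$. Then $\|r_t\|\le2B$, and $\hat\mu$ is $y_J$ plus the noise of the last release. We will use
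$$\sum_t\omega_t\le1,\qquad\sum_t\omega_t\theta/p_t=4\sum_tp_t\le4. \tag{5}$$

*Step 1: the menus see little of the noise.* Define the seminorm $N(e)=\frac1m\sum_k\max_{v\in\mathcal K_k}|\langle e,v\rangle|$. It satisfies $N(e)\le\|e\|$, and $\mathbb EN(g)^2\le w^2$ for standard Gaussian $g$. The recursions give
$$a_t-r_t=(\mu-\nu)+e_t,\qquad e_t=\zeta-\sum_{i\le t}\theta(1-\theta)^{t-i}C_iz_i .$$

The radius $C_i$ is determined by $\zeta$, $z_{<i}$ and $\xi_{\le i}$. Take independent copies $z_i'$ of $z_i$, and form $e_t'$ by replacing each $C_iz_i$ with $C_iz_i+(B^2-C_i^2)^{1/2}z_i'$. Given the earlier noises, each replaced term has law $\mathcal N(0,\sigma^2I/p_i)$. So $e'_{t-1}$ is a centered isotropic Gaussian. Using $p_i=(1-\theta)^{(t-i)/2}p_t$ and $\theta\le1/2$, its variance per coordinate is
$$\sigma^2\Big(1+\sum_{i<t}\frac{\theta^2(1-\theta)^{2(t-1-i)}}{p_i}\Big)\le\sigma^2\Big(1+\frac{\sqrt2\,\theta}{p_t}\Big).$$

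Averaging $e'_{t-1}$ over the copies returns $e_{t-1}$, so $\mathbb EN(e_{t-1})^2\le\mathbb EN(e'_{t-1})^2$ by Jensen's inequality. Let $\epsilon_t=N(a_{t-1}-r_{t-1})$. By (5) and $1+4\sqrt2<7$,
$$\mathcal E:=\sum_t\omega_t\,\mathbb E\epsilon_t^2\le14w^2\sigma^2+2\|\mu-\nu\|^2. \tag{6}$$

The map $\Pi_{[-2B,2B]}$ is non-decreasing and 1-Lipschitz, and it fixes $\langle r_{t-1},v\rangle$ whenever $\|v\|\le1$. Since $v_{k,t}$ maximizes $\langle a_{t-1},\cdot\rangle$ over $\mathcal K_k$,
$$\langle r_{t-1},\bar v\rangle-\epsilon_t\ \le\ q_t\ \le\ \langle r_{t-1},\bar v_t\rangle+\epsilon_t. \tag{7}$$

*Step 2: the residual.* Put $\delta_t=C_t\bar v_t-y_{t-1}$, $\Gamma_t=2\langle r_{t-1},\nu\rangle-\|r_{t-1}\|^2$ and $S=\sum_t\omega_tC_t^2$. Expanding squares,
$$\|r_t\|^2=(1-\theta)\|r_{t-1}\|^2+\theta\big[\Gamma_t-2C_t\langle r_{t-1},\bar v_t\rangle+\theta\|\delta_t\|^2\big],$$
$$\|y_t\|^2=(1-\theta)\|y_{t-1}\|^2+\theta\big[\|C_t\bar v_t\|^2-(1-\theta)\|\delta_t\|^2\big].$$
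We use three bounds.

- Unrolling the second identity and using $\|y_J\|^2\ge0$ gives $\theta\sum_t\omega_t\|\delta_t\|^2\le2\theta S\le\gamma\lambda S$.
- By (7), $-2C_t\langle r_{t-1},\bar v_t\rangle\le-2C_tq_t+\gamma\lambda C_t^2+\epsilon_t^2/(\gamma\lambda)$.
- The last release adds squared error $\lambda(\sum_t\omega_tC_t)^2/(1-3\gamma)\le(1+5\gamma)\lambda S$.

Unroll the first identity, noting that $(1-\theta)^J\le1/d$. The multiples of $S$ add up to $\Lambda S$, so
$$\mathbb E\|\hat\mu-\nu\|^2\le\frac{B^2}d+\frac{\mathcal E}{\gamma\lambda}+\mathbb E\sum_t\omega_t\big[\Gamma_t+\Lambda C_t^2-2C_tq_t\big]. \tag{8}$$

*Step 3: the radius.* Let $\Phi(A)=\max_{0\le x\le B}(2xA-\Lambda x^2)$. At $A_t$ the maximum is attained by $C_t$, so
$$\Phi(A_t)\le(1-\theta)\Phi(A_{t-1})+\theta(2C_t\tilde q_t-\Lambda C_t^2).$$
We have $\Phi(A_0)=0$, $A_J=\sum_t\omega_t\tilde q_t$ and $\Phi(A_J)\ge2CA_J-\Lambda C^2$. Unrolling gives
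$$\sum_t\omega_t(\Lambda C_t^2-2C_t\tilde q_t)\le\Lambda C^2-2C\sum_t\omega_t\tilde q_t .$$
Given the earlier noises, $C_t$ is a $(\theta/\Lambda)$-Lipschitz function of $\xi_t$. Hence $\mathbb E[C_t\xi_t]\le4\sigma^2\theta/(\Lambda p_t)$. By (5),
$$\mathbb E\sum_t\omega_t(\Lambda C_t^2-2C_tq_t)\le\Lambda C^2-2C\,\mathbb E\sum_t\omega_tq_t+32\sigma^2/\lambda. \tag{9}$$

*Step 4: comparison with the oracle.* By (7),
$$\Gamma_t-2Cq_t\le2\langle r_{t-1},\nu-C\bar v\rangle-\|r_{t-1}\|^2+2C\epsilon_t\le\|\nu-C\bar v\|^2+\gamma\lambda C^2+\frac{\epsilon_t^2}{\gamma\lambda}.$$
Together with (8) and (9), this gives
$$\mathbb E\|\hat\mu-\nu\|^2\le\|\nu-C\bar v\|^2+(1+8\gamma)\lambda C^2+\frac{B^2}d+\frac{32B^2}{\gamma d}+\frac{2\mathcal E}{\gamma\lambda}.$$
Insert (6). Since $1+32/\gamma+28w^2/\gamma^2\le33w^2/\gamma^2$, we obtain (4). □

### A.4 Proof of Theorem 3

Only the upper bound remains. The other claims follow from it, Theorem 1 and $V_\pi(t\lambda)\le tV_\pi(\lambda)$.

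Let $\lambda_+=(1+8\gamma)\lambda$, let $h$ attain $V_\pi(\lambda_+)$, and put $C=\|h\|_\infty$. Comparison with the choices $R$ and $0$ for $h$ shows that
$$C\le B/2,\qquad\lambda_+C^2\le V_\pi(\lambda_+)\le B^2/4 .$$

*The comparator.* Given the types, each $Y_k$ is standard Gaussian. Let $\eta=\mathbb E\|Y_k\|/\sqrt d$. The Gaussian Poincaré inequality gives $1-1/d\le\eta^2\le1$. Write $u_k=\eta Y_k/\sqrt d+\varphi(Y_k)$. By rotational symmetry, $\varphi(Y_k)$ is centered and uncorrelated with $Y_k$, and $\mathbb E\|\varphi(Y_k)\|^2=1-\eta^2$. It is then uncorrelated with every vector that is jointly Gaussian with $Y_k$.

Take the weights $h_k=h(R_k,s_k)/\eta$, which satisfy $|h_k|\le C/\eta\le B$. Separating the parts that are linear in $G$, linear in the $g_k$, and nonlinear,
$$\begin{aligned}\mathbb E\Big\|\frac1m\sum_kh_ku_k-\mu_G\Big\|^2&\le\mathbb E\Big\|\frac1m\sum_kh(R_k,s_k)s_k-\bar s\Big\|^2+\frac{\mathbb E[h^2(1-\|s\|^2)]}m+\frac{C^2(1-\eta^2)}{\eta^2}\\&\le\|\mathbb E[hs]-\bar s\|^2+\frac{C^2}m+\frac{C^2}{d-1}.\end{aligned}$$
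Here $C^2/m=\lambda C^2/(d\kappa^2)\le B^2/(4d)$. Also $\lambda_+C^2/\eta^2\le\lambda_+C^2+B^2/(4(d-1))$. So, for the target $\mu_G$, the comparator's expected squared bias and noise add up to at most $V_\pi(\lambda_+)+cB^2/d$.

*The target.* Let $\mu$ be the average of the updates clipped at $B$, and let $\nu=\mathbb E[\mu\mid G]$. Apply (4) conditionally on $G$, the types and the updates. Since $\mathbb E\|\mu-\nu\|^2\le B^2/m$, the last term of (4) has mean at most $4B^2/(\gamma d)$.

Gaussian concentration gives $\Pr(\|Y_1\|>2\sqrt d+t)\le e^{-d/2-t^2/2}$ for $t\ge0$. Since $R\le B/2$,
$$\mathbb E\|\nu-\mu_G\|^2\le\frac{B^2}{4d}\,\mathbb E\big(\|Y_1\|-2\sqrt d\big)_+^2\le\frac{B^2e^{-d/2}}{2d}.$$
Replace $\nu$ by $\mu_G$ in the risk and in the comparator's bias, using $\|x+y\|^2\le(1+1/d)\|x\|^2+(1+d)\|y\|^2$ each time. As $V_\pi(\lambda_+)\le B^2/4$, this costs at most $cB^2/(\gamma^2d)$. □

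### A.5 Proof of Proposition 1

Let $\sigma_0^2=\lambda/d=\kappa^2/m$. Take a small absolute constant $\delta\le1/2$, fixed below, and set $n=\lfloor\delta^2/\lambda\rfloor$ and $b=\sigma_0\sqrt n$. Choosing $c_1$ small after $\delta$ makes $n$ exceed any required constant. Then $n\le d$, $m\ge4n$ and $1/m\le b^2\le1$. We work in the first $n$ coordinates.

For each axis $j\le n$, give $\lfloor m/(4n)\rfloor$ clients the update $Be_j$ and as many the update $-Be_j$. The other $m'\ge m/2$ clients hold $B\operatorname{sign}(g_k+b\vartheta)/\sqrt n$, with the sign taken coordinatewise and $\vartheta,g_k$ as in Lemma 3.

*Every protocol.* For $\psi=\mathbb E[\mu\mid\vartheta]$,
$$\mathbb E\langle\psi,\vartheta\rangle=\frac{m'}m\,B\sqrt n\,\sqrt{\frac2\pi}\,\frac b{\sqrt{1+b^2}}.$$
The denominator in Lemma 3 is at most $(2+c_0)n$. So $\mathbb E\|\hat\mu-\psi\|^2$ is at least a constant multiple of $nB^2\sigma_0^2$. Also $\mathbb E\|\mu-\psi\|^2\le B^2/m\le B^2\sigma_0^2$. For large $n$ it follows that $\mathbb E\|\hat\mu-\mu\|^2\ge c_3nB^2\sigma_0^2$, with $c_3$ independent of $\delta$.

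*The oracle.* Each axis has at least $m/(4n)$ clients. Weights of size at most $4nt$ on these clients alone produce any point of $[-t,t]^n$. Given $\vartheta$, the signs in coordinate $j$ are independent, with mean at most $b|\vartheta_j|$ in absolute value. Hence
$$\mathbb E\mu_j^4\le cB^4n^{-2}(b^4+m^{-2})\le cB^4\sigma_0^4 .$$
Use $(|x|-t)_+\le x^2/(4t)$ and take $t^2=B^2\sigma_0^2/\delta$. Since $\lambda n\le\delta^2$,
$$\mathbb E\,\mathrm{OPT}(\lambda)\le cnB^4\sigma_0^4/t^2+16\lambda n^2t^2\le c\,\delta\,nB^2\sigma_0^2 .$$

Fix $\delta$ so that $2c\delta\le c_3/2$. The risk then exceeds $2\,\mathrm{OPT}(\lambda)$, on average over these datasets, by at least $c_3nB^2\sigma_0^2/2\ge c_3\delta^2B^2/(4d)$. On some dataset the excess is at least this average. □

### A.6 Proof of Theorem 4

Let $b=(\lambda/216)^{1/4}$ and draw $\vartheta$ uniformly from $\{\pm1\}^d$. Each client has a latent label $s_k=\pm b$, with probabilities $(1\pm b)/2$. It holds only $\Delta_k=BX_k/\sqrt d$. Given $\vartheta$ and $s_k$, the coordinates of $X_k\in\{\pm1\}^d$ are independent with means $s_k\vartheta_i$. Then $\nu=Bb^2\vartheta/\sqrt d$, and $|\mathbb Es_k^j|\le b^2$ for every $j\ge1$.

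*One round.* Let $P_x$ be the joint law of the public coins and client $k$'s message when $X_k=x$. Let $Q$ be the uniform mixture of the $P_x$. Expand the density in characters of the cube, $dP_x/dQ=\sum_{S\subseteq[d]}\hat f_S\,x^S$, where $\hat f_\emptyset=1$. Given $\vartheta$, the density is $\sum_S\hat f_S\,\mathbb E[s_k^{|S|}]\,\vartheta^S$.

Bound KL divergence by $\chi^2$ divergence and use Parseval's identity. The information about $\vartheta$ in this message and the public coins is at most
$$b^4\int\sum_{S\ne\emptyset}\hat f_S^2\,dQ=b^4\,\mathbb E_x\chi^2(P_x\|Q)\le b^4(e^{4/\kappa^2}-1)\le54b^4/\kappa^2 .$$
The messages are independent given $\vartheta$ and the public coins, so $I(\vartheta;Z)\le54b^4m/\kappa^2=d/4$. By Pinsker's inequality and the independence of the $\vartheta_i$,
$$\mathbb E\|\mathbb E[\vartheta\mid Z]\|^2\le2\sum_iI(\vartheta_i;Z)\le2I(\vartheta;Z)\le d/2 .$$
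The Bayes risk for $\nu$ is therefore at least $B^2b^4/2=\lambda B^2/432$.

*Norm rules.* All norms equal $B$, so the server knows every $h_{k,t}$ and can simulate the messages that depend only on norms. Let $U_k$ be a Brownian motion on $[0,1]$ with drift $u_k$ and covariance $\kappa^2I$ per unit time.

For $h\ne0$, a release of $hu_k$ at radius $\varrho$ and share $p$ has the law of $h/\tau$ times the next increment of $U_k$ of length $\tau=ph^2/\varrho^2\le p$. For $h=0$ it is pure noise. The lengths sum to at most one, so by the Markov property the whole rule can be run from the paths $U_k$. Given its endpoint, each path is a Brownian bridge whose law does not involve $u_k$. The rule is thus a randomized function of the one-round messages $U_k(1)=u_k+\mathcal N(0,\kappa^2I)$, which are $\kappa$-private. This proves (i).

*Algorithm 1.* In (4), take the weights $h_k=Bs_k$, so that $C=bB$. Then $\mathbb E[h_ku_k\mid\vartheta]=\nu$. The first term of (4) has mean at most $b^2B^2/m\le B^2/d$, because $\lambda\le1$ implies $m\ge d$. The second term is $2\lambda b^2B^2\le\lambda^{3/2}B^2$. Since $\mathbb E\|\mu-\nu\|^2\le B^2/m$, the last two terms have mean at most $cB^2/d$. □

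## B Scope Relative to Earlier Results

**Choosing a radius.** Amin et al. (2019) and Huang et al. (2021) select a quantile of the norms by balancing noise against a norm bound on the bias. The latter work covers the local model and also recenters the data. In the central model, Joseph & Kulesza (2026) choose a radius from the alignment of the clipped directions. They relate this statistic to the optimal radius under a distributional assumption, and list a near-optimality guarantee as open. Theorem 2 competes with the true error of the best radius, and with the stronger weight oracle, on every bounded dataset. Its proof uses only noisy averages, so it also holds for a trusted curator, with $\lambda=d\kappa^2/m^2$.

**Optimal local mechanisms.** Worst-case rates are due to Duchi et al. (2018) and, under full interaction, Duchi & Rogers (2019). Asi et al. (2022), Nikolov & Tang (2024) and Takagi & Liew (2026) study unbiased mechanisms on a known domain. The last of these obtains the Gaussian constant in a high-privacy limit of the shuffle model. Duchi & Ruan (2024) and Steinberger (2024) give distribution-specific theories for large samples. Theorem 3 treats dimension comparable to or larger than the effective sample size $m/\kappa^2$, where bias is of leading order, and it adapts to an unknown population. Gains from interaction were known for structured problems such as sparse mean estimation (Acharya et al., 2022). The mean in Theorem 4 is dense, and the gain comes from disagreement between clients.

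**Borrowed techniques.** Private best responses to a broadcast dual vector come from Hsu et al. (2016). The iteration is a conditional-gradient method, and Talwar et al. (2014) control privacy noise in such methods by Gaussian width. Jain & Thakurta (2014) exploit the fact that isotropic noise has a dimension-free effect on inner products. Step 3 of Appendix A.3 is the be-the-leader argument (Kalai & Vempala, 2005). Lemma 3 follows the van Trees approach (Gill & Levit, 1995), with the Fisher-information contraction and transcript factorization of Barnes et al. (2020); see also Liu et al. (2026). To our knowledge, the sharp first-absolute-moment form of that bound, its identity with the dual of the weight oracle, and the oracle inequality are new.
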